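# Overfitting the density ratio model: quantile inference for multisample clustered data with large bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of the density ratio model are advised to guard against misspecification by choosing a large basis. We study how large it may be. For populations with bounded density ratios, and clusters of fixed size with arbitrary internal dependence, we prove a finite-sample bound on the composite empirical likelihood estimator that holds for every basis. The bound does not involve the dimension or the largest leverage, and the maximizing parameter need not exist. We apply it to bases made of powers of $y$ and of $\log y$. Here the populations live on a compact interval in $(0,\infty)$, with densities that are bounded above and below or vanish at a power rate at the ends. In this setting no limit on the dimension is needed. The estimators obey a single root-$n$ central limit theorem, jointly over all such bases that contain the true one. For continuous densities and nondegenerate limits, the cluster-based bootstrap for quantiles is valid uniformly and simultaneously over these bases. Another basis, with bounded and nearly equal relative leverages, loses root-$n$ consistency once its dimension exceeds the order $\sqrt n$. It attains the general bound up to logarithms.

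## 1 Introduction

Related populations are often sampled side by side, and the units often arrive in clusters. In the monitoring of lumber, pieces are taken in lots, year after year, and the question is whether a low quantile of strength has fallen. The density ratio model (DRM) of Anderson (1979) pools such samples by placing the log density ratios in the span of a chosen basis. Qin and Zhang (1997) and Chen and Liu (2013) developed its empirical likelihood theory for independent data. Chen, Li, Liu and Zidek (2016) treated clustered data with a composite empirical likelihood (CEL) and a cluster-based bootstrap.

The weak point of the approach is the basis. A basis that is too small biases the estimates (Fokianos and Kaimi, 2006). Chen et al. (2016) therefore suggest overfitting on purpose. In their simulations with $(1,y,y^2,\log y,\log^2y)$, the harm is negligible. For this advice to protect against general departures, the basis must be allowed to grow, and in practice it is chosen after looking at the data. Their theory covers one fixed basis, as does the bootstrap theory of Zhuang, Yang and Chen (2025). Zhang and Chen (2022) estimate a basis of fixed dimension consistently.

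General results on many parameters suggest caution. Normal approximations for exponential families and logistic sieves restrict the dimension $K$, typically to $o(\sqrt n)$ or less (Portnoy, 1988; He and Shao, 2000; Hirano, Imbens and Ridder, 2003). Even for least squares series, the standard theory needs the largest leverage to vanish (Belloni et al., 2015), and for polynomials this fails by $K\asymp\sqrt n$. At that order many two-step estimators acquire a first-order bias (Cattaneo, Jansson and Ma, 2019). When $K\asymp n$, the logistic maximum likelihood estimator is biased or does not exist (Sur and Candès, 2019).

We show that for CEL quantiles the damage is controlled by the product of two other quantities. One measures how well the basis approximates step functions. The other is a sum of squared leverages. For power and log bases on a compact interval, the first decreases fast enough to offset the second. As a result, inference is valid for all dimensions at once, including those at which the samples are separated. One may search through all correctly specified bases of this family and pay only a bounded factor in interval length. An example shows that this is a property of the basis and fails for the DRM in general. To our knowledge, no earlier limit theorem for this estimator is free of a growth condition on $K$, even for independent data.

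Several known ideas enter the proofs. We use the information geometry of Csiszár (1975), a population version of the leverage-reducing reweighting of Cohen et al. (2015), and decoupling by random partitions (de la Peña and Giné, 1999). That matched moments force distribution functions together goes back to Chebyshev, Markov and Stieltjes. The closeness of a fitted distribution function to the empirical one is related to the plug-in property of Bickel and Ritov (2003); Giné and Nickl (2009) establish it for linear wavelet estimators.

Section 2 defines the estimator and states the bound, the limit theorem and the bootstrap results. Section 3 gives the basis that fails, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

## 2 Density ratio model and composite empirical likelihood with a large basis

Sample $k=0,\dots,m$ consists of $n_k$ clusters $(y_{k,j,1},\dots,y_{k,j,d})$, whose members have distribution $G_k$. Put
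$$n=\sum_k n_k,\qquad \rho_k=n_k/n,\qquad \bar G=\sum_k\rho_kG_k,\qquad h_k=\rho_k\,dG_k/d\bar G,$$
and $h=(h_0,\dots,h_m)^\top$. The DRM states that
$$dG_k/dG_0=\exp\{\theta_k^\top\mathbf q(y)\}. \tag{1}$$
The basis $\mathbf q$ has $K$ components. They are linearly independent in $L^2(\bar G)$, and the first is $1$. Let $V$ be their span.

Attach to each observation of sample $k$ the unit vector $Z=e_k\in\mathbb R^{m+1}$. Let $\mathbb P_n$ be the empirical measure of the $nd$ pairs $(Z,y)$, and let $P$ be its expectation. Then $h(y)$ is the mean of $Z$ given $y$ under $P$. Write $\sigma(x)_r=e^{x_r}/\sum_se^{x_s}$. Let $\mathbf V$ be the space of $\mathbb R^{m+1}$-valued functions whose components lie in $V$ and sum to zero. Maximizing the profile CEL of Chen et al. (2016) is the same as minimizing
$$L(v)=-\mathbb P_n\big[Z^\top\log\sigma\{v(y)\}\big],\qquad v\in\mathbf V .$$

For large $K$ the infimum need not be attained. However, at the observations, $\sigma(v)$ has the same limit $\hat h$ along every minimizing sequence (Lemma 1). The CEL estimator and the empirical distribution function are
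$$\hat G_r(t)=\rho_r^{-1}\mathbb P_n[\hat h_r\mathbf 1(y\le t)],\qquad \tilde G_r(t)=\rho_r^{-1}\mathbb P_n[Z_r\mathbf 1(y\le t)].$$
Thus $\hat G_r$ is always defined, and it is the usual estimator when $\hat\theta$ exists. CEL quantiles are obtained by inverting it.

### 2.1 A finite-sample bound for the CEL estimate

We begin with two conditions.

**C1.** The clusters are independent, and identically distributed within each sample. The numbers $m$, $d$ and $\rho_k>0$ are fixed.

**C2.** $\bar G$ is continuous, and $h_k(y)\ge c_0>0$ for all $k$ and $y$.

Nothing is assumed about the dependence within a cluster. Condition C2 says that the density ratios are bounded.

The leverage function of $V$ is $\tau(y)=\sup\{v(y)^2:v\in V,\ \int v^2d\bar G\le1\}$. It satisfies $\int\tau\,d\bar G=K$. Define
$$a=\max_k\inf_{v\in V}\|\log(dG_k/dG_0)-v\|_\infty,$$
$$b=\sup_t\ \inf_{v\in V,\ 0\le v\le1}\int|\mathbf 1(y\le t)-v(y)|\,d\bar G(y),$$
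$$H=\int\tau\,\min(\tau/n,1)\,d\bar G .$$
The number $a$ measures misspecification and is zero under (1). The number $b$ is the resolution of the basis. The number $H\le K$ is a population version of the sum of the squared diagonal entries of a hat matrix.

**Theorem 1.** *Assume C1 and C2. For each $D>0$ there is a constant $C$, depending only on $D,m,d,c_0$ and the $\rho_k$, with the following property. For every $n\geq3$ and every nonrandom basis, with probability at least $1-Cn^{-D}$,*
$$\max_r\|\hat G_r-\tilde G_r\|_\infty\le C\min\Big[b,\ \sqrt b\,\Big\{a+(\log n)^4\sqrt{\frac{1+H}{n}}\Big\}\Big]+\frac{C(\log n)^2}{n}. \tag{2}$$

To read the bound, suppose that $a=0$ and $\tau\le CK$, so that $H\le CK^2/n$. If $b$ is of order one, the overfitting term is $K/n$ up to logarithms, which gives the familiar barrier $K\asymp\sqrt n$. If $b\le C/K$, that term is only $\sqrt K/n$, and the first bound $C/K$ is already negligible for $K\gg\sqrt n$. The two ranges overlap.

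The theorem also tolerates regions where the leverage is close to one and the fit degenerates. This is essential for polynomials.

### 2.2 Asymptotic properties for power and log bases

For a pair $p=(p_1,p_2)$ of nonnegative integers, let
$$\mathbf q_p(y)=(1,y,\dots,y^{p_1},\log y,\dots,\log^{p_2}y)^\top,\qquad K(p)=1+p_1+p_2 .$$
The normal, gamma and lognormal bases are $p=(2,0)$, $(1,1)$ and $(0,2)$. The overfitted basis of Chen et al. (2016) is $p=(2,2)$. We order pairs coordinatewise, and write $\hat G_{r,p}$ and $\hat\xi_{r,p}(\alpha)$ for the estimators of $G_r$ and of its quantile $\xi_r(\alpha)$.

**C3.** $\bar G$ is supported on $[y_-,y_+]\subset(0,\infty)$. Its density lies between two positive multiples of $(y-y_-)^{\beta_-}(y_+-y)^{\beta_+}$, where $\beta_\pm\ge0$.

**C4.** The DRM (1) holds with the basis $\mathbf q_{p^0}$.

**C5.** The densities $g_r$ of $G_r$ are continuous on $(y_-,y_+)$.

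Conditions C3 and C4 imply C2. Let $W=\operatorname{diag}(h)-hh^\top$. Let $\Pi_p$ be the projection onto the space $\mathbf V$ generated by $\mathbf q_p$, for the inner product $\int u^\top Wu'\,d\bar G$. Let $\bar e_r$ be $e_r$ centred so that its components sum to zero. Put
$$f_{r,t}=\bar e_r\mathbf 1(y\le t),\qquad \psi_{p,r,t}=\rho_r^{-1}\big\{Z_r\mathbf 1(y\le t)-(Z-h)^\top(f_{r,t}-\Pi_pf_{r,t})\big\}.$$
A bar over $\psi$ denotes its average over a cluster.

**Theorem 2.** *Assume C1 and C3.*

*(i) Under C4, for every $\epsilon>0$,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr\Big\{\sup_{p\ge p^0,\ K(p)\ge K}\ \max_r\sqrt n\,\|\hat G_{r,p}-\tilde G_r\|_\infty>\epsilon\Big\}=0. \tag{3}$$
*The process $\sqrt n\{\hat G_{r,p}(t)-G_r(t)\}$, indexed by all $p\ge p^0$, $r$ and $t$, converges weakly in the supremum norm. The limit is a tight centred Gaussian process with covariance $\sum_k\rho_k\operatorname{Cov}_k(\bar\psi_{p,r,t},\bar\psi_{p',r',t'})$.*

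*(ii) Under C4 and C5, uniformly in $p\ge p^0$ and in $\alpha$ in compact subsets of $(0,1)$,*
$$\hat\xi_{r,p}(\alpha)-\xi_r(\alpha)=\frac{\alpha-\hat G_{r,p}\{\xi_r(\alpha)\}}{g_r\{\xi_r(\alpha)\}}+o_P(n^{-1/2}).$$

*(iii) In place of C4, suppose that each $\log(dG_k/dG_0)$ is Hölder smooth of order $s>0$ on $[y_-,y_+]$. If $K_n/n^{1/(2s+1)}\to\infty$, then*
$$\sup_{K(p)\ge K_n}\max_r\|\hat G_{r,p}-\tilde G_r\|_\infty=o_P(n^{-1/2}).$$

For one fixed $p$, parts (i) and (ii) give the limits found by Chen et al. (2016). The new content is that $p$ has no upper limit. By (3), enlarging the basis without bound only returns the estimator to the empirical one. By (iii), enlarging it does protect against smooth misspecification, and one cannot overshoot.

### 2.3 Cluster-based bootstrapping over all bases

Resample $n_k$ whole clusters with replacement from each sample, and mark the recomputed estimators with a star. Let $\delta$ be a population quantile or a difference of two, at levels in $(0,1)$. Let $\hat\delta_p$ be its CEL estimator, and let $s_p^2$ be the asymptotic variance of $\sqrt n\,\hat\delta_p$. Let $I_p$ be the bootstrap percentile interval, one- or two-sided, of nominal level $1-\gamma$.

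**Theorem 3.** *Assume C1, C3–C5 and $\inf_{p\ge p^0}s_p>0$.*

*(i) $\sup_{p\ge p^0}|\Pr(\delta\in I_p)-(1-\gamma)|\to0$.*

*(ii) Let $\mathcal P_n$ be any nonempty nonrandom subset of $\{p\ge p^0\}$, possibly the whole set. Let $c_n^*$ be the bootstrap $1-\gamma$ quantile of $\sup_{p\in\mathcal P_n}|\hat\delta_p^*-\hat\delta_p|$. Then $c_n^*=O_P(n^{-1/2})$ and*
$$\Pr\big(|\hat\delta_p-\delta|\le c_n^*\text{ for all }p\in\mathcal P_n\big)\to1-\gamma .$$

*Both statements also hold under C5 and the assumptions of Theorem 2(iii), with $\{p\ge p^0\}$ replaced by $\{K(p)\ge K_n\}$, provided the empirical estimator of $\delta$ has positive asymptotic variance.*

By (i), the monitoring test of Chen et al. (2016) keeps its asymptotic size under any nonrandom amount of overfitting. By (ii), the interval $\hat\delta_{\hat p}\pm c_n^*$ has asymptotic coverage at least $1-\gamma$ for every data-dependent $\hat p\in\mathcal P_n$. This includes a basis chosen to make the result as significant as possible. The search over infinitely many bases costs no logarithmic factor.

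## 3 A density ratio model that can be overfitted

Let $m=d=1$, let $G_0=G_1$ be uniform on $[0,1)$, and let $\rho_1=\rho\ne1/2$. Divide each third of $[0,1)$ into $J$ equal cells. Block $i$ consists of the $i$th cell of each third.

Let $V$ consist of the functions that are constant on cells and whose value on the first cell of each block is the average of the other two values. Then $K=2J$, the model is correct, and $K/2\le\tau\le5K/4$.

**Theorem 4.** *If $K/\sqrt n\to\infty$ and $K\le n^{1-c}$ for some $c>0$, then*
$$\frac nK\{\hat G_1(1/3)-G_1(1/3)\}\to-\frac{1-2\rho}{12\rho}\quad\text{in probability}.$$
*The CEL quantile at level $1/3$ is not root-$n$ consistent.*

Here $b\asymp1$ and $H\asymp K^2/n$, so the term $\sqrt{bH/n}$ in (2) is attained up to the logarithm. The error is the classical second-order bias of a generalized linear model (Cordeiro and McCullagh, 1991), accumulated over the blocks.

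## 4 Summary and discussion

A large basis can harm CEL quantiles when it adds leverage without resolving step functions. Under C1 and C3–C5, power and log bases do not harm root-$n$ inference at any dimension, and the usual bootstrap needs no bias correction.

The results have three limits.

- Theorem 1 needs bounded density ratios, and Theorems 2 and 3 also need compact support. Truncated normal, gamma and lognormal populations are covered. Their untruncated versions are not.
- The simultaneous statement protects against searching among bases that are large enough. It does not protect against selecting one that is too small.
- By (3), the first-order gain over empirical quantiles disappears as $K\to\infty$. A large basis is safe, but it does not keep the efficiency of a small correct one.

## Supplementary Material

### S1 Conventions and two lemmas

Write $\ell=\log n$ and $\varepsilon=Z-h$, and take $n$ large. Vectors that sum to zero satisfy $c_0|x|^2\le x^\top Wx\le|x|^2$.

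To cover the bootstrap, we number the clusters $j=1,\dots,n$ and allow nonrandom weights $0\le w_j\le\ell$ that sum to $n_k$ within sample $k$. Thus $\mathbb P_n=\sum_jM_j$, where $M_j$ gives mass $w_j/(nd)$ to each member of cluster $j$. We have $\sum_j\mathbb EM_j=P$ and $\mathbb EM_j\le C(w_j/n)P$. The norms of $L^2(P)$ and $L^2(\mathbb P_n)$ are written $\|\cdot\|_2$ and $\|\cdot\|_n$.

A bound holds *with high probability* (whp) if, for each $D$, it holds with probability at least $1-Cn^{-D}$, with constants that may depend on $D$. We freely intersect polynomially many such events.

We use two standard inequalities.

* Let independent centred vectors in a Hilbert space have norms at most $R$ and total second moment at most $v$. The norm of their sum exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2Rx)\}$ (Pinelis, 1994).
* Let independent positive semidefinite $N\times N$ matrices have norms at most $R$, and let their sum have mean $cI$. The sum has all eigenvalues in $[c/2,2c]$, except with probability at most $2N\exp\{-c/(8R)\}$ (Tropp, 2012).

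Since $|M_j\psi|^2\le(\ell/n)M_j|\psi|^2$, the first inequality gives the following for a nonrandom function $\psi$ and a nonrandom set $F$ of clusters:
$$\Big|\sum_{j\in F}(M_j-\mathbb EM_j)\psi\Big|\le C\Big(\frac{\ell\|\psi\|_2}{\sqrt n}+\frac{\ell^2\|\psi\|_\infty}{n}\Big)\quad\text{whp}. \tag{4}$$
In particular, for $\psi\ge0$,
$$\mathbb P_n\psi\le C(P\psi+\ell^2\|\psi\|_\infty/n)\quad\text{whp}. \tag{5}$$

An assignment $\pi$ of a probability vector to each observation is called *feasible* if $\mathbb P_n[(Z-\pi)^\top v]=0$ for all $v\in\mathbf V$. We write KL for the Kullback–Leibler divergence.

**Lemma 1.** *The limit $\hat h$ exists, is unique and is feasible. For every feasible $\pi$ and every $v\in\mathbf V$,*
$$\|\hat h-\pi\|_n^2\le8\,\mathbb P_n\mathrm{KL}\{\pi\,\|\,\sigma(v)\}.$$

*Proof.* The vectors $\log\sigma(v)$ and $v$ differ by a multiple of $(1,\dots,1)$. Hence, for feasible $\pi$,
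$$\mathbb P_n\mathrm{KL}\{\pi\|\sigma(v)\}=L(v)-\mathrm{Ent}(\pi),\qquad \mathrm{Ent}(\pi)=-\mathbb P_n[\pi^\top\log\pi].$$
In particular $\mathrm{Ent}(\pi)\le\inf L$.

Take a minimizing sequence along which $\sigma(v)$ converges at the observations, and call the limit $\hat h$. The Hessian of $L$ is bounded, so the gradient tends to zero along the sequence. Thus $\hat h$ is feasible. The identity with $\pi=\hat h$ then gives $\mathrm{Ent}(\hat h)=\inf L$. Therefore
$$\mathbb P_n\mathrm{KL}\{\hat h\|\sigma(v)\}=L(v)-\inf L\le\mathbb P_n\mathrm{KL}\{\pi\|\sigma(v)\}.$$
The equality shows that every minimizing sequence has the limit $\hat h$. Pinsker's inequality, used twice, gives the bound. ∎

We shall also use the following fact. If $h=\sigma(v^*)$ and $|x|\le1/4$, then $h+Wx$ is a probability vector, and for every $x'$,
$$\mathrm{KL}\{h+Wx\,\|\,\sigma(v^*+x')\}\le C(|x-x'|^2+|x|^4). \tag{6}$$
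Indeed, $(h+Wx)_r=h_r(1+x_r-h^\top x)$, so $h+Wx=\sigma\{v^*+x+O(|x|^2)\}$. Also $\mathrm{KL}\{\sigma(v)\|\sigma(v')\}\le|v-v'|^2/2$.

**Lemma 2.** *Put $T=n/\ell^3$. There is a nonrandom function $0\le\omega\le1$ with the following property. The set $B=\{\omega<1\}$ and the leverage function $\tilde\tau$ of $\sqrt\omega\,V$ satisfy*
$$\tilde\tau\le T,\qquad \bar G(B)\le4\ell^6H/n,\qquad \int\tilde\tau^2d\bar G\le14nH .$$

*Proof.* Start from $\omega_0=1$ and define
$$\lambda_i=\mathbf q^\top\Big(\int\omega_i\mathbf q\mathbf q^\top d\bar G\Big)^{-1}\mathbf q,\qquad \omega_{i+1}=\min(1,T/\lambda_i).$$
By induction, $\omega_i$ is positive and decreasing in $i$, and $\lambda_i$ increases from $\lambda_0=\tau$. Let $\omega=\lim\omega_i$. For $v\in V$ we have $\omega_{i+1}v^2\le T\int\omega_iv^2d\bar G$. Passing to the limit gives $\tilde\tau\le T$.

On $B_i=\{\omega_i<1\}$ we have $\omega_i\lambda_i\ge\omega_i\lambda_{i-1}=T$. Off $B_i$ we have $\omega_i\lambda_i\ge\tau$. Both $\omega_i\lambda_i$ and $\tau$ integrate to $K$. Hence $T\bar G(B_i)\le\int_{B_i}\tau\,d\bar G$, and the same holds for $B=\bigcup B_i$. It follows that
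$$\int_B\tau\,d\bar G\le\frac T2\bar G(B)+\int_{\tau>T/2}\tau\,d\bar G\le\frac12\int_B\tau\,d\bar G+2\ell^3H .$$
So $\int_B\tau\,d\bar G\le4\ell^3H$, which gives the bound on $\bar G(B)$.

Off $B$ we have $\tau\le\tilde\tau\le T$. Since $\int\tilde\tau\,d\bar G\le K$, we also have $\int_{B^c}(\tilde\tau-\tau)d\bar G\le\int_B\tau\,d\bar G$. Therefore
$$\int\tilde\tau^2d\bar G\le T^2\bar G(B)+2\int_{B^c}\tau^2d\bar G+2T\int_{B^c}(\tilde\tau-\tau)d\bar G\le(4+2+8)nH .\qquad∎$$

### S2 Proof of Theorem 1

We construct a feasible $\pi$ and an element of $\mathbf V$ that nearly agree, and then apply Lemma 1. This avoids any bound on the fitted coefficients.

**Step 1: the first bound.** Take grid points $t$ with $\bar G(t)=i/n$. By (5), every grid interval has $\mathbb P_n$-mass at most $C\ell^2/n$ whp. The increments of $\hat G_r$ and $\tilde G_r$ are at most $1/\rho_r$ times this mass, so it suffices to consider grid points.

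For each grid point choose $v_t\in V$, with $0\le v_t\le1$, that attains the infimum in $b$ to within $1/n$. Put $\varphi=\bar e_r\{\mathbf 1(y\le t)-v_t\}$. Since $\hat h$ is feasible,
$$\rho_r\{\tilde G_r(t)-\hat G_r(t)\}=\mathbb P_n[\varphi^\top(Z-\hat h)]. \tag{7}$$
By (5), this is at most $C(b+\ell^2/n)$ in absolute value whp. This bound holds simultaneously for all bases whose span contains $V$.

Put $\Delta=\ell^4\sqrt{(1+H)/n}$. For the second bound we may assume that $a+\Delta\le1$ and $b\ge\ell^2/n$, since otherwise (2) follows from the first.

**Step 2: a linear approximation.** Take $\omega$ from Lemma 2. Let $X_0(y)$ be a matrix with columns in $\mathbf V$ such that the columns of $X=\sqrt\omega X_0$ form a basis of $\sqrt\omega\,\mathbf V$ with $P[X^\top WX]=I$. There are at most $m\int\tilde\tau\,d\bar G\le mT$ columns. Moreover,
$$\|X(y)\|^2\le C\tilde\tau(y),\qquad \|Xx\|_2\le C|x|.$$
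Define
$$s_j=(M_j-\mathbb EM_j)[X^\top\varepsilon],\qquad S_F=\sum_{j\in F}s_j,\qquad S=\sum_js_j=\mathbb P_n[X^\top\varepsilon],\qquad u=XS .$$
Then $|s_j|\le Cw_j\sqrt T/n\le Cn^{-1/2}$ and $\sum_j|s_j|\le C\sqrt T$. For fixed $y$ and $F$, apply (4) to $X(y)X(\cdot)^\top\varepsilon$. Whp,
$$|X(y)S_F|\le C\ell\sqrt{\tilde\tau(y)/n}\le C\ell^{-1/2}. \tag{8}$$

The same bound holds for $u$ at every observation. To see this, condition on the cluster $j$ of that observation, apply (8) to the other clusters, and use the bound on $|s_j|$. By (5) and Lemma 2, $\mathbb P_n\tilde\tau^2\le Cn(1+H)$ whp. Hence, with the maximum taken over the observations,
$$\max|u|\le C\ell^{-1/2},\qquad \mathbb P_n|u|^4\le C\Delta^2. \tag{9}$$

The summands of $A=\mathbb P_n[X^\top WX]$ have norm at most $C\ell T/n=C\ell^{-2}$. So $I/2\preceq A\preceq2I$ whp.

**Step 3: a small correction.** We claim that whp there are vectors $z$, one for each observation, such that
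$$\mathbb P_n[X^\top Wz]=(A-I)S,\qquad \max|z|\le C/\ell,\qquad \|z\|_n\le C\Delta . \tag{10}$$

Assign the clusters independently and uniformly to three sets $F_1,F_2,F_3$. Write $\chi$ for this partition and $\mathbb E_\chi$ for the average over it. Let $\Phi(y)$ be a matrix or vector function, and put $D_j(\Phi)=(M_j-\mathbb EM_j)[\Phi^\top WX]$. Separating the diagonal terms of $\sum_{j,j'}D_j(\Phi)s_{j'}$ gives
$$\mathbb P_n[\Phi^\top Wu]-P[\Phi^\top WX]S=\mathbb P_n[\Phi^\top Wu_0]-R_0(\Phi)+9\,\mathbb E_\chi R_\chi(\Phi). \tag{11}$$
Here $u_0=Xs_j$ on cluster $j$, and
$$R_0(\Phi)=\sum_j(\mathbb EM_j)[\Phi^\top WX]\,s_j,\qquad R_\chi(\Phi)=\sum_{j\in F_1}D_j(\Phi)S_{F_2}.$$

We have $|u_0|\le C\sqrt{T/n}=C\ell^{-3/2}$. Also $|s_j|\le CM_j[\tilde\tau^{1/2}]+C\ell/n$. By the Cauchy–Schwarz inequality within clusters,
$$\|u_0\|_n^2\le C\sum_jM_j[\tilde\tau]\,|s_j|^2\le C(\ell/n)^2\,\mathbb P_n[\tilde\tau^2+\tilde\tau]\le C\Delta^2 . \tag{12}$$
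Since $\mathbb EM_j\le C(\ell/n)P$ and $\sum_j|s_j|\le C\sqrt T$,
$$|R_0(\Phi)|\le Cn^{-1/2}\sup_{|x|=1}\|\Phi x\|_2 . \tag{13}$$

Next consider $R_\chi$. Let $\mathcal N$ be the set of $y$ at which (8) fails for $F=F_2$. By Fubini's theorem and Markov's inequality, $\bar G(\mathcal N)$ is whp smaller than any prescribed negative power of $n$. So whp no observation of $F_1$ lies in $\mathcal N$. We always have $|XS_{F_2}|\le CT$. Hence, when $\|\Phi\|_\infty\le Cn$, setting $XS_{F_2}$ to zero on $\mathcal N$ changes $R_\chi(\Phi)$ by at most $n^{-2}$.

Now condition on $\chi$ and on the data in $F_2\cup F_3$, and apply (4) to $F_1$. By (8) and Lemma 2, whp,
$$|R_\chi(X)|\le C\big(\ell^2\sqrt{H/n}+\ell^3Tn^{-3/2}\big)\le C\Delta . \tag{14}$$
In the same way, let $\phi$ be a vector function with $\|\phi\|_\infty\le Cn$ that is determined by the conditioning. Whp,
$$|R_\chi(\phi)|\le C\ell^{-1/2}\big(\ell\|\phi\|_2/\sqrt n+\ell^2\|\phi\|_\infty/n\big)+n^{-2}. \tag{15}$$

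The matrix $A_3=\sum_{j\in F_3}M_j[X^\top WX]$ has mean $I/3$, so $A_3\succeq I/6$ whp. Define $z_\chi=XA_3^{-1}R_\chi(X)$ on the clusters in $F_3$, and $z_\chi=0$ elsewhere. Then
$$\mathbb P_n[X^\top Wz_\chi]=R_\chi(X),\qquad \|z_\chi\|_n\le C\Delta .$$
At an observation $y$ of $F_3$, the $r$th component of $z_\chi$ equals $R_\chi(\phi)$ with $\phi=X(\cdot)A_3^{-1}X(y)^\top e_r$. This function has $\|\phi\|_2\le C\sqrt T$ and $\|\phi\|_\infty\le CT$. So (15) gives $\max|z_\chi|\le C/\ell$.

Call $\chi$ *good* if these bounds hold and (15) holds for every $\varphi$ of Step 1. By Markov's inequality, whp over the data, the other partitions have probability at most $n^{-4}$. Since $|R_\chi(X)|$ and $|R_\chi(\varphi)|$ never exceed $Cn^{3/2}$, those partitions contribute $O(n^{-2})$ to (11).

With $\Phi=X$, (11) and (13) now give
$$(A-I)S=\mathbb P_n[X^\top Wz']+r',\qquad z'=u_0+9\,\mathbb E_\chi[\mathbf 1_{\rm good}\,z_\chi],\qquad |r'|\le Cn^{-1/2}.$$
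The choice $z=z'+XA^{-1}r'$ proves (10).

**Step 4: a feasible assignment.** Put
$$\pi=(1-\sqrt\omega)Z+\sqrt\omega\,\{h+W(u-z)\}.$$
By (9) and (10), this is a probability vector at every observation. It is feasible, because $Z-\pi=\sqrt\omega\{\varepsilon-W(u-z)\}$ and
$$\mathbb P_n[X^\top\{\varepsilon-W(u-z)\}]=S-AS+(A-I)S=0 .$$

**Step 5: a nearby model element.** Let $\mathcal J$ be the set of clusters that have a member in $B$. Whp,
$$|\mathcal J|\le C\{n\bar G(B)+\ell\}\le C\ell^6(1+H).$$
So these clusters have $\mathbb P_n$-mass at most $\ell|\mathcal J|/n\le C\Delta^2$. Let $Q$ be the orthogonal projection onto the span of the rows of $X_0(y)$, where $y$ runs over their members. Its rank is at most $C|\mathcal J|$. We claim that whp
$$|QS|\le C\Delta . \tag{16}$$

Write $S=\sum_jt_j$ with $t_j=M_j[X^\top\varepsilon]$. The Cauchy–Schwarz inequality and $A\preceq2I$ give $|\sum_{j\in\mathcal J}t_j|\le C\Delta$.

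Condition on $\mathcal J$ and on its clusters. The other clusters remain independent, each conditioned to avoid $B$. A cluster meets $B$ with probability at most $C\bar G(B)\le C/\ell^2$. So conditioning at most doubles second moments. For unit vectors $x$ we have $\mathbb E(x^\top t_j)^2\le C(w_j/n)^2$. Hence $|\mathbb Et_j|\le Cw_j/n$, and conditioning moves $\mathbb Et_j$ by at most $C(w_j/n)\bar G(B)^{1/2}$.

Since $\sum_j\mathbb Et_j=0$, the conditional mean of $\sum_{j\notin\mathcal J}t_j$ has norm at most
$$C\{\bar G(B)^{1/2}+\ell|\mathcal J|/n\}\le C\Delta.$$
Finally, apply (4) conditionally to $QX^\top\varepsilon$. The projected centred sum is at most $C(\ell\sqrt{|\mathcal J|/n}+\ell^2\sqrt T/n)\le C\Delta$ whp. This proves (16).

Let $u_1=X_0(I-Q)S\in\mathbf V$. It vanishes on the clusters in $\mathcal J$. On the other clusters $\omega=1$ and $u_1=u-XQS$, where $\|XQS\|_n\le C\Delta$.

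Write $h=\sigma(v^*)$ with the components of $v^*$ summing to zero, and choose $v_0\in\mathbf V$ with $\|v_0-v^*\|_\infty\le Ca$. On the clusters in $\mathcal J$, the divergence $\mathrm{KL}\{\pi\|\sigma(v_0+u_1)\}$ is bounded, by C2. On the others we use (6), (9) and (10). This gives
$$\mathbb P_n\mathrm{KL}\{\pi\|\sigma(v_0+u_1)\}\le C(a+\Delta)^2 .$$
Also $\|\pi-h-Wu\|_n\le C\Delta$. Lemma 1 therefore yields, whp,
$$\|\hat h-h-Wu\|_n\le C(a+\Delta). \tag{17}$$

**Step 6: conclusion.** The right side of (7) equals
$$\mathbb P_n[\varphi^\top\varepsilon]-\mathbb P_n[\varphi^\top Wu]-\mathbb P_n[\varphi^\top(\hat h-h-Wu)].$$
We have $|\varphi|\le1$ and, whp, $\|\varphi\|_2^2+\|\varphi\|_n^2\le Cb$. The first term is $O(\ell\sqrt{b/n})$ by (4). The third is $O\{\sqrt b\,(a+\Delta)\}$ by (17).

For the second term use (11) with $\Phi=\varphi$. We have $P[\varphi^\top WX]S=\mathbb P_n[\varepsilon^\top Xx]$ for a nonrandom $x$ with $|x|\le C\sqrt b$. This is $O(\ell\sqrt{b/n})$ by (4). The remaining terms of (11) are $O(\sqrt b\,\Delta)$ by (12), (13) and (15). This proves (2). ∎

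### S3 Proof of Theorem 2

**Lemma 3.** *Assume C3, and put $\beta=\max(\beta_-,\beta_+)$ and $\eta=1/(2\beta+2)$. For the basis $\mathbf q_p$, with $K=K(p)$,*
$$b\le C/K,\qquad \|\tau\|_\infty\le CK^{2\beta+2},\qquad H\le CK(K/n)^\eta .$$
*Under the smoothness assumption of Theorem 2(iii), also $a\le CK^{-s}$.*

*Proof.* The space $V$ contains the polynomials of degree $k=\max(p_1,p_2)\ge(K-1)/2$ in $y$ or in $\log y$. Map that variable affinely onto $[-1,1]$ and write it as $\cos\vartheta$. Convolve a step function in $\vartheta$ with Jackson's kernel. This kernel is a nonnegative even trigonometric polynomial of degree at most $k$, with integral one and first absolute moment $O(1/K)$. The result is a polynomial with values in $[0,1]$ and $L^1(d\vartheta)$ error $O(1/K)$. Since $d\bar G\le C\,d\vartheta$, this bounds $b$. The bound on $a$ is Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7).

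For the leverage, let $x\in[-1,1]$ be affine in $\log y$. For polynomials of degree at most $k$, the standard estimate of Jacobi Christoffel functions (Nevai, 1979, Section 6.3) states that
$$\tau_k^{\rm poly}(x)\le Ck\big(\sqrt{1-x}+k^{-1}\big)^{-2\beta_+-1}\big(\sqrt{1+x}+k^{-1}\big)^{-2\beta_--1}. \tag{18}$$
We transfer it to $V$ by a growth estimate of the type used by Tijdeman (1971).

Each $f\in V$, as a function of $x$, solves $\prod_{i=1}^K(\partial-\mu_i)f=0$ with $0\le\mu_i\le\Lambda\le CK$. Let $M(R)=\max_{|\zeta|\le R}|f(\zeta)|$. Newton's interpolation formula gives
$$f(\zeta)=\sum_{j<K}f_jE_j(\zeta),\qquad f_j=\Big\{\prod_{i\le j}(\partial-\mu_i)f\Big\}(0),$$
where $E_j(\zeta)$ is the divided difference of $\mu\mapsto e^{\mu\zeta}$ at $\mu_1,\dots,\mu_{j+1}$. We have $|E_j(\zeta)|\le|\zeta|^je^{\Lambda|\zeta|}/j!$. Cauchy's estimates give $|f_j|\le j!\,e^\Lambda M(1)$. Hence $M(2)\le C^KM(1)$.

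The two-constants theorem in $\{|\zeta|<2\}\setminus[-1,1]$ gives $M(1)\le\|f\|_\infty^\kappa M(2)^{1-\kappa}$ for an absolute $\kappa\in(0,1)$. Here $\|f\|_\infty$ is taken over $[-1,1]$. So $M(2)\le C^K\|f\|_\infty$.

The Taylor polynomial $f^\circ$ of degree $\nu K$ therefore satisfies $\|f-f^\circ\|_\infty\le\epsilon_K\|f\|_\infty$, with $\epsilon_K=C^K2^{-\nu K}$. Put $N_K=\|\tau^{\rm poly}_{\nu K}\|_\infty^{1/2}\le C(\nu K)^{\beta+1}$. Fix the integer $\nu$ so large that $\epsilon_K(1+N_K)\le1/2$ for all $K$. Then
$$\|f\|_\infty\le N_K(\|f\|_2+\epsilon_K\|f\|_\infty)+\epsilon_K\|f\|_\infty$$
implies $\|f\|_\infty\le2N_K\|f\|_2$. Hence $\|f-f^\circ\|_\infty\le\|f\|_2$, and so $\sqrt\tau\le1+2(\tau^{\rm poly}_{\nu K})^{1/2}$. Thus (18) holds for $\tau$ with $k=K$.

This gives the bound on $\|\tau\|_\infty$. For $H$, use $\min(\tau/n,1)\le(\tau/n)^\eta$:
$$H\le CK(K/n)^\eta\int_{-1}^1(1-x^2)^{-1/2-\eta(\beta+1/2)}dx .$$
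The integral is finite. ∎

We now prove the theorem for the original sample and the bootstrap sample together. The bootstrap multiplicities are independent of the data. With probability tending to one they satisfy $\max w_j\le\ell$ and $\sum w_j^2\le3n$. So we may condition on them and use the preceding bounds.

**Very large bases.** If $K(p)>n^{2/3}$, then $V$ contains one of two fixed polynomial spaces of degree $\lfloor n^{2/3}/3\rfloor$. Step 1 of Section S2 gives $\|\hat G_{r,p}-\tilde G_r\|_\infty\le Cn^{-2/3}$ for all these $p$ simultaneously, whp.

**Intermediate bases.** There are at most $n^{4/3}$ bases with $\ell^{10}\le K(p)\le n^{2/3}$. By Theorem 1 and Lemma 3, whp all of them satisfy
$$\sqrt n\,\|\hat G_{r,p}-\tilde G_r\|_\infty\le C\big\{a\sqrt{n/K(p)}+\ell^{-1}+\ell^4n^{-\eta/6}\big\}.$$
With $a\le CK(p)^{-s}$, these two cases prove (iii). Under C4 we have $a=0$ for $p\ge p^0$, and both ranges are negligible in (3).

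**Small bases.** Let $p\ge p^0$ and $K=K(p)\le\ell^{10}$. Here $\tau$ is bounded by a power of $\ell$. Use the notation of Section S2 with $\omega=1$, and let $\tilde O$ hide fixed powers of $\ell$.

By (4) and the grid of Step 1, the quantities $S$, $A-I$ and $\sup_t|(\mathbb P_n-P)[f_{r,t}^\top WX]|$ are all $\tilde O(n^{-1/2})$ whp. The assignment $h+WXA^{-1}S$ is feasible. Lemma 1 and (6), with $v=v^*+XA^{-1}S$, give $\|\hat h-h-WXS\|_n=\tilde O(1/n)$. Since $P[f_{r,t}^\top WX]S=\mathbb P_n[\varepsilon^\top\Pi_pf_{r,t}]$, we obtain whp
$$\rho_r\{\tilde G_r(t)-\hat G_{r,p}(t)\}=\mathbb P_n[\varepsilon^\top(f_{r,t}-\Pi_pf_{r,t})]+\tilde O(1/n), \tag{19}$$
uniformly in $t$ and in these $p$.

It remains to bound the linear term without a factor $\log n$. Use a grid of $K^6$ intervals of equal $\bar G$-probability. At a grid point, $\sqrt n$ times the linear term has variance at most $Cb\le C/K$, and its summands are $\tilde O(n^{-1/2})$. By Bernstein's inequality, its absolute value exceeds $K^{-1/4}$ with probability at most $2e^{-c\sqrt K}$.

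Within a grid interval, the projected part changes by at most $C\sqrt n\,|S|K^{-3}$. Since $\mathbb E\,n|S|^2\le CK$, this exceeds $K^{-1/2}$ with probability at most $CK^{-4}$.

There are $K$ bases of dimension $K$, and $\sum_KK(K^6e^{-c\sqrt K}+K^{-4})<\infty$. The remaining part, $\sqrt n\,\mathbb P_n[\varepsilon^\top f_{r,t}]$, does not depend on $p$. It is asymptotically equicontinuous in $t$, by the Donsker theorem and its bootstrap version (van der Vaart and Wellner, 1996, Section 3.6). This proves (3), and also its analogue for $\hat G^*_{r,p}-\tilde G_r^*$.

**Weak convergence.** For fixed $p$, (19) gives
$$\hat G_{r,p}(t)-G_r(t)=(\mathbb P_n-P)\psi_{p,r,t}+o_P(n^{-1/2}),$$
uniformly in $t$. The cluster averages $\bar\psi_{p,r,t}$ form a Donsker class. Indeed, they are sums of bounded functions times indicators of half-lines, plus elements of a bounded finite-dimensional set.

Replace $\hat G_{r,p}$ by $\tilde G_r$ whenever $K(p)\ge K$. The modified process involves finitely many such classes. It is therefore asymptotically tight and asymptotically equicontinuous in $t$. By (3), it approximates the full process uniformly as $K\to\infty$. So the full process has the same two properties, and (i) follows.

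These properties and C5 give, for bounded $x$ and with $\xi=\xi_r(\alpha)$,
$$\sqrt n\{\hat G_{r,p}(\xi+x/\sqrt n)-\alpha\}=\sqrt n\{\hat G_{r,p}(\xi)-\alpha\}+g_r(\xi)x+o_P(1),$$
uniformly in $p$, $\alpha$ and $x$. The first term on the right is uniformly $O_P(1)$, and $g_r(\xi)$ is bounded below. Since $\hat G_{r,p}$ is monotone, (ii) follows. The same expansion holds for the bootstrap estimators. ∎

### S4 Proof of Theorem 3

Adjoin a point $p=\infty$, which stands for the empirical estimator. The one-point compactification $\{p\ge p^0\}\cup\{\infty\}$ is a compact metric space.

Consider the processes $\sqrt n(\hat\delta_p-\delta)$ and $\sqrt n(\hat\delta^*_p-\hat\delta_p)$. By (19), Theorem 2(ii) and the bootstrap central limit theorem in each sample, they have the same Gaussian finite-dimensional limits. For the second process the convergence is conditional, in probability. By (3) and its bootstrap analogue, both are asymptotically equicontinuous at $p=\infty$; Markov's inequality turns the unconditional bootstrap bounds into conditional ones. Both therefore converge to the same continuous centred Gaussian process, whose variance is bounded away from zero.

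Take any sequences $p_n$ and $\mathcal P_n$. Every subsequence has a further subsequence along which $p_n$ converges and the closures of $\mathcal P_n$ converge in the Hausdorff metric. Along it, the relevant statistic and its bootstrap version have the same limit law.

In (i) this law is a nondegenerate centred normal. In (ii) it is the law of the supremum norm of a nondegenerate continuous centred Gaussian process, which has no atoms (Tsirelson, 1975). In both cases the coverage converges to $1-\gamma$. Tightness gives $c_n^*=O_P(n^{-1/2})$.

Under the assumptions of Theorem 2(iii), all the estimators with $K(p)\ge K_n$ are uniformly within $o_P(n^{-1/2})$ of the empirical one. The same holds for their bootstrap versions. The last assertion thus reduces to the case $p=\infty$. ∎

### S5 Proof of Theorem 4

The fit splits into $J$ logistic regressions, one for each block. On a block, $V$ is the orthogonal complement of $g=(2,-1,-1)^\top/3$. Let $\Gamma$ be the orthogonal projection onto this complement. Its diagonal is $(1/3,5/6,5/6)$. The function $\mathbf 1(y\le1/3)$ equals $(1,0,0)^\top$ on each block, and its residual is $g$. By feasibility,
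$$\rho\{\hat G_1(1/3)-\tilde G_1(1/3)\}=\mathbb P_n[g(\hat h_1-\rho)]-\mathbb P_n[g(Z_1-\rho)].$$
The last term and $\tilde G_1(1/3)-1/3$ are both $O_P(n^{-1/2})=o_P(K/n)$.

Put $N=n/(3J)$ and $w=\rho(1-\rho)$. In cell $i$ of a block, write the number of observations as $N+\sqrt N\nu_i$, and the sum of $Z_1-\rho$ as $\sqrt N\zeta_i$. With probability tending to one, $|\nu_i|$ and $|\zeta_i|$ are at most $\ell$ in all cells.

On that event, the implicit function theorem shows that each block has a finite fit. Its logit differs from the true one by
$$u=\Gamma\zeta/(w\sqrt N)+O(\ell^2/N),$$
and $g^\top u=0$ exactly. In cell $i$,
$$\hat h_1-\rho=wu_i+\tfrac12w(1-2\rho)u_i^2+O(|u_i|^3).$$
So the block contributes to $n\mathbb P_n[g(\hat h_1-\rho)]$ the amount
$$\sum_{i=1}^3g_i\Big\{\nu_i(\Gamma\zeta)_i+\frac{1-2\rho}{2w}(\Gamma\zeta)_i^2\Big\}+O(\ell^3/\sqrt N).$$

For any two blocks, the variables $\nu_i$ and $\zeta_i$ converge, with all moments, to independent centred normals with variances $1$ and $w$. Hence the mean of the displayed sum tends to
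$$\frac{1-2\rho}2\sum_ig_i\Gamma_{ii}=-\frac{1-2\rho}6 .$$
Its variance is bounded, and its covariance across two blocks tends to zero. The blocks are exchangeable, so Chebyshev's inequality gives
$$\mathbb P_n[g(\hat h_1-\rho)]=\frac Jn\Big\{-\frac{1-2\rho}6+o_P(1)\Big\}.$$
Since $K=2J$, this is the stated limit.

Finally, the increment of $\hat G_1$ over any interval of length $x$ is at most $x/\rho+O_P(n^{-1/2})$. So, with probability tending to one, the CEL quantile at level $1/3$ is at distance at least $c'K/n$ from $1/3$, for some $c'>0$. ∎
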